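# How Much of a Second Machine Does Online Dynamic Power Management Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online dynamic power management, preemptive jobs with hard deadlines arrive over time. A machine pays 1 to turn on, 1 per unit of busy time, and $\psi\in(0,1]$ per unit of idle time. Earlier work obtains a constant competitive ratio by providing a second machine for an input that fits on one. We determine the cost of providing less.

First, suppose there is only one machine, and the load of the input is at most a known $U<1$. The optimal deterministic ratio is 2 if and only if $U\le 1/(1+\psi)$. For all $U$ and $\psi$ it is $\sqrt{\psi/(1-U)}$, up to an absolute additive constant. The optimal randomized ratio against an oblivious adversary is $\sqrt{\psi/(2(1-U))}$, again up to an absolute additive constant.

Second, suppose that $k$ job streams, each fitting on one machine, share $k+m$ machines, where $1\le m\le k$. Compared with the best schedule that gives each stream its own machine, the optimal ratio is $\Theta(1+\sqrt{\psi k/m})$ with migration and $\Theta(1+\psi k/m)$ without it. The previous bound, due to Chen et al., was $4\lceil k/m\rceil$ without migration.

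## 1 Introduction

Waking a device is expensive, so it pays to collect several jobs and serve them together. With hard deadlines this is risky. While the device waits, a new job may arrive and claim all the time that was meant for the collected ones. Some spare capacity is therefore needed before any job can be postponed.

A job $(a,d,c)$ has arrival time $a$, deadline $d$ and execution time $c$, and $[a,d]$ is its *window*. A job set has *load at most $U$* if

$$\sum_{j:\ x\le a_j,\ d_j\le y}c_j\ \le\ U(y-x)\qquad\text{for all }x<y .$$

**Lemma 1** (Chetto and Silly-Chetto [4]). *The earliest-deadline-first rule (EDF) meets all deadlines on one machine if and only if the load is at most 1.*

For inputs of load at most 1, Chen, Kao, Lee, Rutter and Wagner [3] provided the spare capacity as a second machine. They proved that the optimal competitive ratio (CR) in this *dual-machine model* lies between 2.06 and 4. Liang, Iwama and Liao [11] improved these bounds to 2.1 and 3.

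In these algorithms the secondary machine is insurance: it is woken only when postponement has overloaded the primary machine. Doubling the hardware is a high price for this, so we ask what a *fraction* of a secondary machine can achieve. There are two natural ways to provide such a fraction. One is to leave part of the primary machine's capacity unused. The other is to let many primary machines share one secondary machine.

**Our Contribution.** We answer the question in both forms. Let $\psi$ be the ratio of idle power to busy power. For one machine and a known load bound $U<1$, put $K=\psi/(1-U)$. For $k$ streams of load at most 1 on $k+m$ machines, $1\le m\le k$, put $g=\lceil k/m\rceil$. As in [3], the benchmark for streams gives each stream its own machine. We prove the following bounds on the optimal CR.

| Setting | Algorithms | Lower bound | Upper bound |
|---|---|---|---|
| One machine, $U\le 1/(1+\psi)$ | deterministic | $2$ | $2$ |
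| One machine, any $U<1$ | deterministic | $\sqrt K-1$ | $\sqrt K+6$ |
| One machine, any $U<1$ | randomized | $\sqrt{K/2}-2$ | $\sqrt{K/2}+7$ |
| Streams, with migration | either | $\frac1{16}\sqrt{\psi k/m}$ | $4\sqrt{\psi g}+12$ |
| Streams, without migration | either | $\frac14\,\psi k/m$ | $2\psi g+7$ |

The threshold in the first row is exact: above it, the optimal deterministic CR is strictly larger than 2. Thus one machine attains the ski-rental bound at load $1/2$ for every $\psi$, and at load $0.9$ when $\psi=0.1$. At load $2/3$ it attains the ratio 3, which [11] obtains with two machines at full load.

Near full load, the CR grows only as the inverse *square root* of the spare capacity, and randomization saves a factor that tends to $\sqrt2$. The same square root governs shared secondary machines, provided that a job may migrate once. This improves the bound $4g$ of [3] quadratically. Without migration, we show that for fixed $\psi$ their linear dependence on $g$ is unavoidable.

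**Other Studies.** If jobs cannot be postponed, the problem is repeated ski rental, with optimal ratios 2 and $e/(e-1)$ [9]. The offline single-machine problem is solvable in polynomial time [1]. Online procrastination with variable speeds was studied by Irani, Shukla and Gupta [7] and by Han et al. [5]. Bidlingmaier [2] recently related the problem with an unlimited supply of machines to online machine minimization.

A load bound $U$ amounts to speeding up the machine by a factor $1/U$, as in resource augmentation [8, 12], except that our benchmark gets the same fast machine. Using a bound on future demand to postpone jobs safely is an established idea in real-time systems [6, 10], and our Lemma 2 is a form of it. We know of no earlier determination of the CR in terms of the load.

Our algorithms borrow three further ideas. Being ON for some time ahead of a deadline comes from the anchors of [3] and the margin of [11]. Randomizing a threshold comes from [9]. Grouping streams around a shared machine, and separating postponed jobs from new ones, come from [3].

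## 2 Upper Bounds

A machine is OFF or ON, and when ON it is busy or idle. As in [11], we scale time and energy so that a turn-on costs 1 and the busy power is 1. The idle power is $\psi\in(0,1]$.

Inputs are finite, and a job becomes known on arrival. Each machine starts OFF, is ON during finitely many closed bounded intervals, and makes finitely many preemptions. An online algorithm ALG must meet every deadline on every admissible input, with probability 1 if it is randomized. It is *$r$-competitive* if its expected cost is at most $r\cdot\mathrm{OPT}$ on every fixed admissible input. In the one-machine problem, OPT denotes an optimal offline schedule on the same machine, and also its cost.

Let $C$ be the total execution time, so that $C\le\mathrm{OPT}$. The *overhead* of a schedule is its turn-on cost plus its idle cost. We use two elementary facts.

- **(F1)** The cost of a schedule equals $\#\text{turn-ons}+\psi\cdot(\text{ON time})+(1-\psi)C$.
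- **(F2)** A machine that is ON at times $x<y$ spends at least $\min\{1,\psi(y-x)\}$ in $(x,y]$. Hence a machine that is ON at $n$ times, pairwise at least $1/\psi$ apart, spends at least $n$ in total.

### 2.1 One machine

Fix $0<U<1$, and put $\varepsilon=1-U$ and $K=\psi/\varepsilon$. Note that $K-\psi=UK$, and that $UK\le1$ exactly when $U\le1/(1+\psi)$.

A job is *pending* if it has arrived and is unfinished. Let $W(t,D)$ be the remaining work at time $t$ of the pending jobs with deadline at most $D$. We call $t$ *critical* if some deadline $D$ of a pending job satisfies

$$W(t,D)\ \ge\ \varepsilon(D-t).$$

The smallest such $D$ is the *witness*, and the pending jobs with deadline at most $D$ are the *witness jobs*. If $t$ is not critical, then $W(t,D)\le\varepsilon(D-t)$ for every $D\ge t$.

Our first algorithm is intended for moderate loads.

> **Algorithm $\mathcal A_1$**
>
> 1. At a critical time $t_i$ outside a phase, with witness $D_i$, start phase $i$. It ends at $e_i=D_i+1/\psi$, even if jobs are then pending.
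> 2. During a phase, stay ON and execute pending jobs by EDF. Outside phases, stay OFF.

Near full load, $\mathcal A_1$ stays ON for too long, because a small job can make a time critical far ahead of its deadline. The remedy is a margin $u$: the machine stays ON only if the witness is at most $u$ away. This costs about $\psi u$ per phase. Any other wake-up comes with at least $\varepsilon u$ work, which OPT must also execute. Balancing $\psi u$ against $1/(\varepsilon u)$ gives $\sqrt K$.

These two charges can collide, since OPT may use that same work to fill the time between two phases. Our second algorithm prevents this by lengthening phase $j$ by an amount $F_j$. It has two versions.

- *Deterministic:* $s=\sqrt K$ and $u=1/(s\varepsilon)$.
- *Randomized:* $s=\sqrt{K/2}$, and $u$ is drawn once, uniformly from $[0,1/(s\varepsilon)]$.

> **Algorithm $\mathcal A_2$**
>
> 1. **Batches.** Jobs are executed only in batches. A batch runs EDF until no job is pending. At a critical time $t_i$ when no batch is running, start a *forced* batch $i$. Record the witness $D_i$, the work $w_i=W(t_i,D_i)$, and $v_i=\min\{w_i,1/s\}$.
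> 2. **Phases.** A forced batch that starts outside a phase opens a new phase $j$, at time $f_j$. The *pivot* $\Delta_j$ is the first time that equals the witness of a forced batch of this phase. At time $\Delta_j$, compute
> $$F_j=\sum_{i:\ t_i<\Delta_j<D_i}v_i,\qquad z_j=\max\{f_j+s/\psi,\ \Delta_j+1/\psi+F_j\},$$
> where the sum ranges over the forced batches of all phases. At time $z_j$, start a batch if jobs are pending and no batch is running. The phase ends at the first time $e_j\ge z_j$ with no pending job.
> 3. **Power.** Let $h_j$ be the first time $t$ at which some forced batch $i$ of phase $j$ satisfies $t_i\le t$ and $D_i\le t+u$. Stay ON during batches and during the intervals $[h_j,z_j]$. Otherwise stay OFF.

Only rule 3 depends on $u$. The batches and phases are therefore not random.

### 2.2 Shared secondary machines

Now the input consists of streams $J_1,\dots,J_k$, each of load at most 1, and each job is labelled with its stream. There are $k+m$ machines, where $1\le m\le k$. The benchmark is $\mathrm{OPT}=\sum_l\mathrm{OPT}(J_l)$.

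Give each stream a *primary* machine. Split the streams into $m$ groups of at most $g=\lceil k/m\rceil$ streams, and give each group a *secondary* machine. Pending jobs and critical times are now defined separately for each machine.

> **Algorithm $\mathcal A_3$ (at most one migration per job)**
>
> 1. Each primary runs the deterministic $\mathcal A_2$ with $\varepsilon=1/(4g)$, modified inside batches as follows. In a batch starting at time $t$, call a job *old* if it arrived before $t$, and *new* otherwise. Execute the new jobs by EDF. Execute old jobs when no new job is pending.
> 2. If an old job with deadline $d$ is unfinished at time $(t+d)/2$, move it permanently to the secondary.
> 3. A secondary runs EDF. It is ON whenever it has a pending job or some primary of its group is ON.

For the last algorithm, a *session with target $D$* means the following. The machine turns on, runs EDF on its jobs, and turns off at the first time at or after $D+1/\psi$ at which it has no pending job.

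> **Algorithm $\mathcal A_4$ (no migration)**
>
> 1. A job that arrives during a session of its primary goes to that primary.
> 2. Any other job is forwarded to the secondary, provided that the jobs forwarded from its stream, including this one, have load at most $1/(2g)$. If instead an interval $[x,D]$ would violate this bound, the job goes to its primary, which starts a session with target $D$.
> 3. At a time outside its sessions that is critical for $\varepsilon=1/2$, a secondary starts a session whose target is the witness.

## 3 Analysis of the Algorithms

We first show that it is safe to postpone work until a critical time.

**Lemma 2.** *Let the load be at most $1-\varepsilon$. If a machine is busy at every critical time and follows EDF whenever it is busy, then it meets all deadlines.*

*Proof.* Suppose that $D$ is the first missed deadline. Let $\tau\le D$ be the smallest time such that the machine executes jobs with deadline at most $D$ throughout $(\tau,D)$.

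At times $t$ just before $\tau$, the machine is either not busy or is executing a job with a later deadline. In both cases $W(t,D)\le\varepsilon(D-t)$. So among the jobs with deadline at most $D$, those that arrived before $\tau$ have at most $\varepsilon(D-\tau)$ work left at $\tau$. The others have total size at most $(1-\varepsilon)(D-\tau)$. The machine executes $D-\tau$ units of this work by time $D$, so it finishes all of it, a contradiction. ∎

Thus $\mathcal A_1$ and $\mathcal A_2$ meet all deadlines. In particular, $D_i>t_i$ always holds.

### 3.1 Moderate load

**Theorem 3.** *On inputs of load at most $U<1$, Algorithm $\mathcal A_1$ is $\max\{2,1+UK\}$-competitive. In particular, it is 2-competitive if $U\le1/(1+\psi)$.*

*Proof.* In this proof, put $v_i=\varepsilon(D_i-t_i)$. Phase $i$ has length $v_i/\varepsilon+1/\psi$, and it completes its witness jobs, whose remaining work is at least $v_i$.

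Let $P(t)$ be the number of turn-ons of OPT strictly before $t$, plus $\psi$ times its ON time before $t$.

**Lemma 4.** *For every phase $n$, we have $P(D_n)\ge\sum_{i\le n}(1+\psi v_i)$.*

*Proof.* We use induction on $n$. Call a job *relevant* if its deadline is at most $D_n$. Let $\tau$ be the smallest time such that $\mathcal A_1$ has a pending relevant job at every time in $[\tau,t_n]$.

Relevant jobs that arrived before $\tau$ are finished by $\tau$. Whenever $\mathcal A_1$ is ON in $[\tau,t_n)$, it executes a relevant job, and at least $v_n$ relevant work remains at $t_n$. Let $X$ be the total size of the jobs with windows in $[\tau,D_n]$. It follows that $X$ is at least $v_n$ plus the ON time of $\mathcal A_1$ in $[\tau,t_n)$.

Let $j<n$ be the number of phases that start before $\tau$, and put

$$S=v_n+\sum_{j<i<n}(v_i+1/\psi),\qquad\text{so that}\qquad 1+\psi S=\sum_{j<i\le n}(1+\psi v_i).$$

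If $j=0$, then $X\ge S$. Hence $P(D_n)\ge1+\psi S$, as required.

If $j\ge1$, then $X\ge(e_j-\tau)^++S$, where $x^+=\max\{x,0\}$. By induction it suffices to show that $P(D_n)-P(D_j)\ge1+\psi S$. There are three cases.

1. Suppose $\tau\le D_j$. OPT executes at most $D_j-\tau$ of the work $X$ before $D_j$. So it is ON for at least $e_j-D_j+S=1/\psi+S$ time in $[D_j,D_n]$.
2. Suppose $\tau>D_j$ and OPT turns on in $[D_j,D_n)$. This turn-on contributes 1, and the work $X$ contributes at least $\psi S$.
3. Suppose $\tau>D_j$ and OPT does not turn on in $[D_j,D_n)$. Since $X>0$, OPT is ON throughout $[D_j,\tau]$. Its ON time in $[D_j,D_n]$ is at least $(\tau-D_j)+(e_j-\tau)^++S\ge1/\psi+S$.

Each case gives the required inequality. ∎

Now let $n$ be the number of phases and $V=\sum_iv_i$, so that $V\le C$. By (F1) and Lemma 4,

$$\mathrm{OPT}\ \ge\ n+\psi V+(1-\psi)C\ =\ n+V+(1-\psi)(C-V).$$

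By (F1) again, the cost of $\mathcal A_1$ is at most

$$2n+KV+(1-\psi)C\ =\ 2n+(1+UK)V+(1-\psi)(C-V).$$

Comparing the two expressions term by term proves Theorem 3. ∎

### 3.2 High load

**Theorem 5.** *On inputs of load at most $U<1$, the deterministic $\mathcal A_2$ is $(\sqrt K+6)$-competitive, and the randomized $\mathcal A_2$ is $(\sqrt{K/2}+7)$-competitive.*

*Proof.* In both versions,

$$\psi\,\mathbb E[u]=s\qquad\text{and}\qquad\Pr[u<w/\varepsilon]\le\min\{1,sw\}\quad\text{for all }w>0. \tag{1}$$

A batch ends with no pending job. So the witness jobs of batch $i$ are untouched at $t_i$ and have total size $w_i$, and no job is a witness job twice. Therefore

$$\sum_iw_i\le C\qquad\text{and}\qquad 0<D_i-t_i\le w_i/\varepsilon. \tag{2}$$

Since $D_i>t_i$, the pivot $\Delta_j$ is the smallest witness of all forced batches of phase $j$. Hence

$$\max\{f_j,\Delta_j-u\}\le h_j\le\Delta_j. \tag{3}$$

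Call a forced batch *early* if it starts before the pivot of its own phase. Let $V$ be the sum of $v_i$ over the early batches, and let $n$ be the number of phases. We prove two lemmas.

**Lemma 6.** *The expected overhead of $\mathcal A_2$ is at most $s(n+V)+2n+(2+K/s^2)C$.*

*Proof.* A turn-on in phase $j$ occurs either at $h_j$ or at the start of a forced batch $i$ with $t_i<h_j$. Such a batch is early and satisfies $u<D_i-t_i$. By (1) and (2), this inequality has probability at most $sv_i$. The expected number of turn-ons is thus at most $n+sV$.

The machine is idle only during the intervals $[h_j,z_j]$. Which term attains the maximum defining $z_j$ does not depend on $u$. If it is the first, then (3) gives $\psi(z_j-h_j)\le s$. If it is the second, then (3) gives $\psi(z_j-h_j)\le\psi u+1+\psi F_j$. In both cases, the expected idle cost of phase $j$ is at most $s+1+F_j$.

It remains to bound $\sum_jF_j$. Batch $i$ contributes $v_i$ to each phase whose pivot lies in $(t_i,D_i)$. These phases are consecutive, and all but the first and last lie inside $(t_i,D_i)$. Every phase has length at least $s/\psi$, so by (2) there are at most $2+Kw_i/s$ of them. Using $v_i\le w_i$ and $v_i\le1/s$, we get

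$$\sum_jF_j\ \le\ \sum_iv_i\,(2+Kw_i/s)\ \le\ (2+K/s^2)\,C .$$

Adding the turn-on and idle costs proves the lemma. ∎

**Lemma 7.** $\mathrm{OPT}\ge n+V$.

*Proof.* Give each witness job of an early batch $i$ the *rate* $v_i/w_i\le1$, and give all other jobs rate 0. Let $q(t)$ be the rate of the job that OPT executes at time $t$, or 0 if there is none. Then $\int q=V$.

Subtract $q(t)$ from the power used by OPT. Whenever OPT is ON, the residual power is at least $\psi(1-q(t))\ge0$. We must show that the turn-ons and the residual energy together amount to at least $n$.

For each phase $j$, take a batch of that phase with witness $\Delta_j$. Let $x_j$ be a time at which OPT executes one of its witness jobs. Then $x_j\le\Delta_j$. Nothing is pending at $e_j$, so $x_{j+1}\ge e_j\ge z_j$.

OPT turns on once by time $x_1$. It suffices to find one further unit in each interval $(x_j,x_{j+1}]$. If OPT turns on in this interval, we are done. Otherwise it is ON throughout $[\Delta_j,z_j]$.

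Consider a job of positive rate that OPT executes in $(\Delta_j,z_j)$, and let $i$ be its batch. The job arrived before $e_j$, so batch $i$ belongs to phase $j$ or an earlier phase. As the batch is early, $t_i<\Delta_j$. The job's deadline exceeds $\Delta_j$, so $D_i>\Delta_j$. Thus batch $i$ is counted in $F_j$.

Consequently $\int_{\Delta_j}^{z_j}q\le F_j$, and the residual energy in $[\Delta_j,z_j]$ is at least $\psi(z_j-\Delta_j-F_j)\ge1$. ∎

By the two lemmas and $C\le\mathrm{OPT}$,

$$C+\mathbb E[\text{overhead}]\ \le\ (s+5+K/s^2)\,\mathrm{OPT}. \tag{4}$$

The value of $K/s^2$ is 1 in the deterministic version and 2 in the randomized version. This proves Theorem 5. ∎

The proof of (4) used the load bound only to ensure $D_i>t_i$, and it did not use the order of execution within a batch. It needs only that the machine is busy throughout each batch and that nothing is pending when a batch ends.

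### 3.3 Shared secondary machines

**Theorem 8.** *Consider $k$ streams of load at most 1 on $k+m$ machines, $1\le m\le k$, with benchmark $\sum_l\mathrm{OPT}(J_l)$. Algorithm $\mathcal A_3$ is $(4\sqrt{\psi g}+12)$-competitive, and Algorithm $\mathcal A_4$ is $(2\psi g+7)$-competitive.*

*Proof.* **Correctness of $\mathcal A_3$.** New jobs have priority on their primary, so they meet their deadlines by Lemma 1.

If a batch starting at $t$ has old jobs, the times just before $t$ are not critical. Hence every old job has deadline greater than $t$, and for every $d>t$ the old jobs with deadline at most $d$ have total size at most $\varepsilon(d-t)$.

Regard the remainder of a moved job as a job of the secondary, with window $[(t+d)/2,\,d]$. We claim that the moved jobs of one stream have load at most $4\varepsilon=1/g$.

Fix an interval $[x,y]$. Consider a batch $b$, starting at $t_b$, that moves a job whose new window lies in $[x,y]$. Let $d_b$ be the largest deadline of such a job, and put $\mu_b=(t_b+d_b)/2$. The batch contributes at most $\varepsilon(d_b-t_b)=2\varepsilon(\mu_b-t_b)$ work to $[x,y]$.

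Batch $b$ runs throughout $(t_b,\mu_b)$, so these intervals are disjoint. They all lie in $[2x-y,\,y]$, because $t_b=2\mu_b-d_b\ge2x-y$. The total contribution is therefore at most $4\varepsilon(y-x)$, as claimed. So each secondary receives load at most 1, and Lemma 1 applies.

**Cost of $\mathcal A_3$.** Let $Y_l$ be the total size of $J_l$ plus the overhead of its primary. By the remark after Theorem 5, inequality (4) applies with $K=4\psi g$. It gives

$$Y_l\le(2\sqrt{\psi g}+6)\,\mathrm{OPT}(J_l).$$

A secondary receives work only while a primary of its group is ON. So each of its turn-ons coincides with a turn-on of such a primary, and it is idle only while such a primary is ON. The total overhead of the secondaries is therefore at most $\sum_lY_l$, and the total cost is at most $2\sum_lY_l$.

**Correctness of $\mathcal A_4$.** Each primary runs EDF without delay on a subset of its stream, so Lemma 1 applies. Each secondary receives load at most $1/2$, so Lemma 2 applies.

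**Cost of $\mathcal A_4$.** A session that starts at $t$ with target $D$ has overhead at most $2+\psi(D-t)$.

We first count sessions. Each session is caused by a job that arrives after the previous session of the same machine and has deadline at most $D$. For a primary this is the job that was not forwarded, and for a secondary it is any witness job. On one machine, the windows of these jobs are at least $1/\psi$ apart. Applying (F2) to each $\mathrm{OPT}(J_l)$ shows that the primaries have at most $\mathrm{OPT}$ sessions in total, and so do the secondaries.

Next we bound the lengths $D-t$. For a session of a primary, the violated interval $[x,D]$ contains more than $(D-x)/(2g)$ work. At most $(t-x)/(2g)$ of it has deadline at most $t$. So the stream has at least $(D-t)/(2g)$ work with deadlines in $(t,D]$. For a session of a secondary, the witness jobs provide at least $(D-t)/2$ work with deadlines in $(t,D]$.

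The intervals $(t,D]$ of one machine are disjoint. Their lengths thus sum to at most $2gC$ over all primaries, and to at most $2C$ over all secondaries. The total cost is at most

$$C+4\,\mathrm{OPT}+\psi(2g+2)C\ \le\ (2\psi g+7)\,\mathrm{OPT}. \qquad ∎$$

## 4 Lower Bounds

All our adversaries use the same threat. They give jobs with a common deadline, and at any later time they *could* add a job that takes all the capacity the load bound allows. ALG must guard against this job by working early. The job is never actually given, so OPT executes the given jobs in one block at their deadline.

In the one-machine problem, the *slot* of a job $(a,d,c)$ is the interval $[a,b]$ with $b=a+c/U$. If every slot lies in its job's window and no two slots overlap, then the load is at most $U$.

### 4.1 One machine

**Theorem 9.** *Let $R$ be the infimum of the CRs of deterministic one-machine algorithms for load at most $U<1$. Then $R\ge\max\{2,\sqrt K-1\}$. Moreover, $R>2$ if $U>1/(1+\psi)$.*

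*Proof.* Let ALG be $(1+\rho)$-competitive with $\rho>0$. Put $\gamma=\psi(1+1/U)$, so that $UK+\gamma=\psi/(\varepsilon U)$. We will show that

$$(UK-\rho)\,w\ \le\ \rho-1/\rho\qquad\text{whenever }0<w<1/(\rho+\gamma). \tag{5}$$

Fix such a $w$, a number $0<y<1/(\rho\psi)$, a large integer $N$, and a small $\delta>0$. The adversary uses two kinds of jobs.

- At a time $a<0$ it gives the *flexible* job $(a,0,\varepsilon U|a|)$, whose slot ends at $b=Ua<0$.
- At a time $a>0$ it gives the *tiny* job $(a,a+\delta,U\delta)$, whose slot is its window.

The first job arrives at $a_1=-w/(\varepsilon U)$ and has size $w$.

Suppose that jobs $1,\dots,i$ have been chosen, and let $[a_i,b_i]$ be the slot of job $i$. Let $o_i$ be the infimum of the times after $b_i$ at which ALG would be OFF if no more jobs came. The adversary stops if $o_i\ge b_i^++y$ or $i=N$. Otherwise it gives the next job at a nonzero time $a_{i+1}\in(o_i,o_i+\delta)$ such that ALG is OFF on $(o_i,a_{i+1})$. The slots are disjoint, so the input is admissible. Let $n$ be the number of jobs given.

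ALG is ON at some time in every slot. This is clear for a tiny job. Suppose that ALG is OFF throughout the slot of a flexible job $i$. Without further jobs, it would stay OFF until some time $t\in(b_i,0)$. The job $(t,0,U|t|)$ could then be added. Since job $i$ has size $\varepsilon|b_i|>\varepsilon|t|$, ALG would miss a deadline.

It follows that ALG turns on at least $n$ times. Within $[a_1,o_n]$ it can be OFF only in the slots, whose total length is $C/U$, and in the intervals $(o_i,a_{i+1})$. By (F1),

$$\mathrm{ALG}\ \ge\ n+\psi(o_n-a_1)+(1-\gamma)C-n\delta .$$

An offline schedule can execute the flexible jobs in order of arrival, in one block ending at time 0, and then stay ON until $b_n^+$. This is feasible because the slots are disjoint. Thus

$$\mathrm{OPT}\ \le\ 1+C+\psi b_n^+ .$$

Suppose there are $p+1$ flexible jobs and $q$ tiny jobs. Then $C\le(p+1)w+q\delta$. By the stopping rule, $b_n^+\le q(y+2\delta)$. Also, $-\psi a_1=(UK+\gamma)w$. Substituting these into $\mathrm{ALG}\le(1+\rho)\mathrm{OPT}$ gives

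$$(UK-\rho)w+\psi(o_n-b_n^+)+p\bigl(1-(\rho+\gamma)w\bigr)+q\,(1-\rho\psi y)\ \le\ \rho+O(N\delta), \tag{6}$$

where the hidden constant is independent of $N$ and $\delta$.

The coefficients of $p$ and $q$ are positive, and $o_n-b_n^+\ge a_1$. So if $N$ is large enough and $\delta$ is then small enough, (6) rules out $n=N$. The adversary therefore stops with $o_n-b_n^+\ge y$. Dropping the terms in $p$ and $q$, and letting $\delta\to0$ and then $y\to1/(\rho\psi)$, proves (5).

Letting $w\to0$ in (5) gives $\rho\ge1$, so $R\ge2$. Letting $w\to1/(\rho+\gamma)$ gives

$$UK\ \le\ \rho+(\rho-1/\rho)(\rho+\gamma). \tag{7}$$

By continuity, (7) also holds for $\rho=R-1$. If $R=2$, it reads $UK\le1$, which means $U\le1/(1+\psi)$.

Finally, $R\ge\sqrt K-1$ is immediate if $K\le9$. Otherwise $U>1/2$, so $\gamma<3$. Then (7) with $\rho=R-1$ gives

$$K\le UK+1\le\rho^2+4\rho<(R+1)^2. \qquad ∎$$

**Theorem 10.** *Every randomized one-machine algorithm for load at most $U<1$ has CR at least $\sqrt{K/2}-2$.*

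*Proof.* We may assume $K\ge8$, so that $\varepsilon\le1/8$. Let $n$ be the largest integer with $n(n+1)\le2K$. Then $n>\sqrt{2K}-3/2$.

For $i=n,n-1,\dots,1$, give the job $(-i/\psi,\,0,\,c_i)$ with $c_i=\varepsilon i/\psi=i/K$. Since $\varepsilon n\le\sqrt{2\psi\varepsilon}\le1/2<U$, every slot is shorter than $1/\psi$, and the input is admissible. The total size is $C\le1$. Executing all jobs in one block ending at time 0 shows that $\mathrm{OPT}\le2$.

Let $b_i$ be the end of the slot of job $i$. The later jobs could be replaced by the single job $(b_i,0,U|b_i|)$. Since $c_i>\varepsilon|b_i|$, ALG must, with probability 1, execute part of job $i$ within its slot.

The gap between the slots of jobs $i$ and $i-1$ has length $1/\psi-c_i/U$. By (F2), ALG spends at least $n-\psi C/U\ge n-8/7$. Its CR is therefore at least $(n-8/7)/2>\sqrt{K/2}-2$. ∎

### 4.2 Shared secondary machines

**Theorem 11.** *Consider $k$ streams of load at most 1 on $k+m$ machines, $1\le m\le k$, with benchmark $\sum_l\mathrm{OPT}(J_l)$. Every randomized algorithm has CR at least $\frac1{16}\sqrt{\psi k/m}$, even with unrestricted migration. Without migration, its CR is at least $\psi k/(4m)$. In both cases the algorithm may put any job on any machine.*

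*Proof.* We choose $n$ and $c$ below. Put $t_i=(i-1)(c+1/\psi)$ and $D=t_{n+1}$. For $i=1,\dots,n$, every stream gives the job $(t_i,D,c)$. Each stream has load at most 1 and can be executed in one block ending at $D$. Hence $\mathrm{OPT}\le k(1+nc)$.

Call $[t_i,t_i+c]$ a *burst*. By (F2), a machine that works in $r$ bursts spends at least $r$, and it executes at most $rc$ work within them. So if ALG executes at least half of the total work $knc$ within bursts, it spends at least $kn/2$. In that case

$$\mathrm{CR}\ \ge\ \frac{n}{2(1+nc)}. \tag{8}$$

At any time $t\in[t_i+c,t_{i+1})$, the rest of every stream could be replaced by the single job $(t,D,D-t)$. All streams would still have load at most 1, and these jobs would occupy $k$ machines throughout $[t,D]$. We use this to show that (8) applies.

**Case A: with migration.** Let $n=\lfloor\frac12\sqrt{\psi k/m}\rfloor$ and $c=4mn/(\psi k)$. If $n=0$, the claim is trivial. Otherwise $mn\le mn^2\le k/4$ and $nc\le1$.

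With probability 1, ALG has at most $mD$ unfinished work at the end of each burst, since otherwise the replacement would make it miss a deadline. Moreover,

$$mD=mnc+kc/4\le kc/2 .$$

Each burst begins with the arrival of $kc$ work, so ALG executes at least $kc/2$ work in each burst. By (8), its CR is at least $n/4\ge\frac1{16}\sqrt{\psi k/m}$.

**Case B: without migration.** Let $c=2m/(\psi k)$, and let $t\in(0,D)$ be a time outside the bursts. Each replacement job would need a machine to itself throughout $[t,D]$. That machine cannot hold another job that is started but unfinished at $t$. So at most $m$ machines hold such jobs.

With probability 1, this holds for all rational $t$ outside the bursts. Hence at most $m$ machines are busy at almost every time outside the bursts. The work executed there is at most $mn/\psi=knc/2$, so (8) applies. Letting $n\to\infty$ gives $\mathrm{CR}\ge1/(2c)=\psi k/(4m)$. ∎

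## 5 Concluding Remarks

Theorems 3 and 9 identify exactly the loads at which one machine attains the ski-rental ratio 2. Above the threshold, we have determined the deterministic CR only up to an additive constant. The same holds for the randomized CR at all loads, so its exact value at low load remains open.

For shared secondary machines, our bounds are tight up to constant factors against the benchmark of [3], which keeps the streams apart. It would be interesting to know whether the square root survives when the offline schedule may also mix the streams, and whether it extends to machines with several sleep states.
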